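# Penalized spline generalized additive models with ill-posed designs: a characterization of the local oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract**

An additive model has the oracle property if each component can be estimated as accurately as when the others are known. The standard theory requires that components be recoverable from their sum in mean square. We remove this requirement. Among all covariate distributions on the unit cube with atomless marginals, a local oracle property, defined through efficiency bounds outside sets of small probability, holds if and only if two qualitative conditions hold. Sums that tend to zero in mean square must have summands that become constant in probability, and no covariate may have atoms given another. Under these conditions, for smooth components and a covariate with a density, a lightly penalized spline estimates the difference of the component between two points as its oracle version does, at every pair of points outside a null set. The results include generalized additive models with canonical link. They apply to a Baire-generic copula density, for which we show that no estimator of a centred component attains a prescribed rate, however slow.

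*Keywords:* Concurvity; Efficiency bound; Factorization theorem; Identifiability; Nonparametric regression

## 1. Introduction

Generalized additive models (Hastie and Tibshirani, 1990) are usually read one curve at a time, as though each curve came from a scatterplot smoother. Aerts et al. (2002) gave some support to this practice for the direct penalized spline fits of Marx and Eilers (1998). Assuming only that certain matrices are invertible, they showed that the degrees of freedom of a component approach those of the univariate smoother. Their limit sends the penalty to zero with the sample and knots fixed. It leaves open which designs allow a component to be treated as univariate when the sample grows.

The large sample version of this idea is the *oracle property*. Following the rate results of Stone (1985), it was proved for several estimators by Mammen et al. (1999), Horowitz and Mammen (2004), Horowitz et al. (2006) and Yu et al. (2008). Yoshida and Naito (2014) obtained asymptotic normality for penalized splines. Behind this theory is an inequality of the form

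$$\sum_j \operatorname{var} g_j(X_j)\le C\,E\Big\{\sum_j g_j(X_j)\Big\}^2, \tag{1}$$

usually obtained from bounds on design densities. The closest work to ours is Wahl (2014). He assumes directly that the maximal correlation between a component and the rest is below one, and adds a Hilbert–Schmidt condition to obtain the oracle constant. The recent results of Jirak et al. (2026) and Ferrere et al. (2026) assume a joint density bounded away from zero and infinity.

Inequality (1) fails in simple situations. Let $X_1$ and $X_2$ be the probability transforms of $U$ and $U+e$, with $U$ Cauchy and $e$ independent normal noise. The indicators of $U>t$ and $U+e>t$ have correlation tending to one as $t\to\infty$. Recovering the components is then an ill-posed problem, an extreme form of the concurvity of Buja et al. (1989).

This paper shows that such ill-posedness need not affect local estimation at all. We give a necessary and sufficient condition on the design for a local oracle property. The condition involves no constant and no density. We then show that penalized splines realize the property at almost every point, without being told where the design is degenerate.

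Three ideas come from elsewhere. The passage from continuity in probability to a mean square bound on a large set is the factorization argument of Nikishin (1970) and Maurey (1974). It has an analogue in the local spectral gap of ergodic theory (Boutonnet et al., 2017; Marrakchi, 2018). Comparing extremal problems at Lebesgue points follows Máté et al. (1991). That efficient estimation can require only a square integrable representer is a theme of Hirshberg and Wager (2021).

Section 2 treats ordinary additive models and contains the main statements, Results 3 and 4. Section 3 extends them to semiparametric fits, which allow faster rates, and to generalized additive models. Derivations are in the Appendix.

## 2. Additive models

Let $(\mathbf x_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where

$$Y=\sum_{j=1}^d f_j(X_j)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)=\sigma^2,$$

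and $E(\varepsilon^4\mid X)$ is bounded. Neither $d\ge2$ nor the law of $(X,Y)$ depends on $n$. The *design* is the distribution $P$ of $X$ on $[0,1]^d$. Its marginals $P_j$ are assumed throughout to have no atoms. We write $g=(g_1,\dots,g_d)$ for a tuple of bounded Borel functions, $g_\Sigma(\mathbf x)=\sum_jg_j(x_j)$ for its sum, and $\|\cdot\|$ for the norm of $L^2(P)$.

Let the vector $\mathbf z(\mathbf x)$ contain the constant $1$ and, for each $j$, the functions

$$x_j,\dots,x_j^p,\qquad K^{-1/2}(x_j-l/K)_+^p\quad(1\le l<K).$$

Put $\eta_\beta=\mathbf z^{\mathsf T}\beta$, and let $\mathbf Z$ have rows $\mathbf z(\mathbf x_i)^{\mathsf T}$. The penalized spline estimate is

$$\hat\beta=\mathbf M^{-1}\mathbf Z^{\mathsf T}\mathbf Y,\qquad \mathbf M=\mathbf Z^{\mathsf T}\mathbf Z+\mathbf A .$$

Here $\mathbf A$ is diagonal, with $\alpha_j$ at the knot terms of covariate $j$ and zeros elsewhere. The part of $\eta_{\hat\beta}$ involving $x_j$ is $\hat f_j$. The *oracle fit* $\tilde f_j$ uses only the intercept and the columns of covariate $j$, with response $Y-\sum_{k\ne j}f_k(X_k)$.

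All statements about these fits use the following condition.

**(A)** The degree $p\ge1$ and the $\alpha_j>0$ are fixed, $K/n^{1/(2p+2)}\to\infty$, and each $f_j$ has a Lipschitz $p$th derivative.

This is light smoothing. The equivalent bandwidth (Silverman, 1984) has order $n^{-1/(2p+2)}$.

Under (A) there are splines $f_j^*$ on these knots with $\sup|f_j-f_j^*|=O(K^{-p-1})$ (de Boor, 2001, Chapter XII). Markov's inequality for polynomials, applied on both sides of a knot to $f_j^*$ minus a Taylor polynomial of $f_j$, shows that the $p$th derivative of $f_j^*$ has jumps $O(1/K)$. Writing $\eta_{\beta^*}=f^*_\Sigma$ and $\rho=f_\Sigma-\eta_{\beta^*}$, we obtain

$$\sup|\rho|=o(n^{-1/2}),\qquad \beta^{*\mathsf T}\mathbf A\beta^*=O(1). \tag{2}$$

Our first result replaces $\mathbf M$ by its expectation $\bar{\mathbf M}$, with no bound on the condition number of either. Define

$$L(\beta)=\sum_{i=1}^n\{\varepsilon_i+\rho(\mathbf x_i)\}\eta_\beta(\mathbf x_i)-\beta^{*\mathsf T}\mathbf A\beta .$$

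**Result 1.** *Assume (A), and that the unpenalized basis functions are linearly independent in $L^2(P)$. For any sequence of nonrandom vectors $\ell\neq0$, with $v=\ell^{\mathsf T}\bar{\mathbf M}^{-1}\ell$,*

$$\ell^{\mathsf T}(\hat\beta-\beta^*)=L(\bar{\mathbf M}^{-1}\ell)+o_p(v^{1/2}),\qquad \ell^{\mathsf T}\mathbf M^{-1}\ell=v\{1+o_p(1)\}.$$

### 2.1. Approximation of the efficiency bound

Components are defined only up to constants, so we work with contrasts. A *contrast* for component $j$ is a function $\psi\in L^2(P_j)$ with $\int\psi\,dP_j=0$. The given signed measure $\psi\,dP_j$ defines the parameter $\int f_j\psi\,dP_j$. An example is the difference between the averages of $f_j$ over two sets. Let

$$V(\psi)=\sup\Big\{\Big(\int g_j\psi\,dP_j\Big)^2:\ \|g_\Sigma\|\le1\Big\},$$

and let $V_0(\psi)$ be the same supremum with $g_k=0$ for $k\ne j$. Clearly $V\ge V_0$.

With normal errors, no regular estimator of the parameter has asymptotic variance below $\sigma^2V(\psi)$, and none exists if $V(\psi)=\infty$ (van der Vaart, 1998, Chapter 25). The bound for the oracle is $\sigma^2V_0(\psi)$. The spline fit attains the bound whenever it is finite.

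**Result 2.** *Under the assumptions of Result 1, if $V(\psi)<\infty$ then*

$$n^{1/2}\int(\hat f_j-f_j)\psi\,dP_j\ \to\ N\{0,\sigma^2V(\psi)\}\quad\text{in distribution.}$$

The ratio $V/V_0$ is therefore the price of not knowing the other components. An oracle property should say that this price disappears for local contrasts.

**Definition.** A design has the *local oracle property* if, for every $j$ and $\kappa>0$, there are a set $\Lambda$ with $P_j(\Lambda)\ge1-\kappa$ and a $\delta>0$ such that

$$V(\psi)\le(1+\kappa)V_0(\psi)$$

for every union $D$ of two intervals of length at most $\delta$ and every contrast $\psi$ that vanishes outside $\Lambda\cap D$.

Two conditions on the design decide the matter. In the first, $X'$ is an independent copy of $X$.

**(S)** *Stable identifiability.* If $\|g^{(m)}_\Sigma\|\to0$, then $g_j^{(m)}(X_j)-g_j^{(m)}(X_j')\to0$ in probability for every $j$.

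**(N)** *No conditional atoms.* For all $j\ne k$, the conditional law of $X_j$ given $X_k$ almost surely has no atoms.

**Result 3.** *Let $P$ be any design with atomless marginals.*

*(a) Condition (S) holds if and only if, for every $j$ and $\kappa>0$, there is a set $\Lambda$ with $P_j(\Lambda)\ge1-\kappa$ such that $V(\psi)<\infty$ for all contrasts that vanish outside $\Lambda$.*

*(b) The local oracle property holds if and only if (S) and (N) both hold.*

Inequality (1) implies (S). In turn, (S) implies the linear independence required in Result 1.

Both conditions hold whenever $X$ has a density that is positive almost everywhere on a connected open set and zero outside it. Condition (N) is then clear. For (S), note that $g^{(m)}_\Sigma\to0$ in Lebesgue measure on each box in the set. Differencing in coordinate $j$ gives $g^{(m)}_j(s)-g^{(m)}_j(t)\to0$ in measure for $s,t$ in the $j$th side of the box, and overlapping sides can be chained together. This covers the Cauchy example.

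Densities are not needed, and identifiability alone is not enough. Let $X_1$ be uniform and $X_2=X_1+U$ modulo one, with $U$ independent and atomless, so that (N) holds.

- If $U$ has the Cantor distribution, its Fourier coefficients at nonzero integers have modulus at most $1/2$. This singular design satisfies (S).
- If $U=\sum_m B_m2^{-m^2}$ with independent fair $B_m\in\{0,1\}$, those coefficients have modulus below one, so the components are identifiable up to constants. Yet $g_1^{(m)}(x)=-g_2^{(m)}(x)=\sin(2\pi2^{m^2}x)$ violates (S).

### 2.2. Approximation of the component fits

The sets $\Lambda$ are unknown and need not contain any interval. The next result shows that the spline fit does not need to know them. Choose $\ell$ so that $\ell^{\mathsf T}\hat\beta=\hat f_j(x)-\hat f_j(x')$. Let $v$ be as in Result 1, and let $v_0$ be the same quantity for the oracle fit.

**Result 4.** *Assume (S) and (N), and that $X_j$ has a density $\pi_j$. There is a set $\Omega_j\subset(0,1)$ with $P_j(\Omega_j)=1$, depending only on the design, such that under (A), for all distinct $x,x'\in\Omega_j$,*

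$$\hat f_j(x)-\hat f_j(x')=\tilde f_j(x)-\tilde f_j(x')+o_p(v_0^{1/2}),\qquad v/v_0\to1 .$$

*Moreover $v_0=O\{(nh)^{-1}\}$, where $h=n^{-1/(2p+2)}$.*

The density $\pi_j$ need not be continuous, bounded or bounded away from zero.

The quantity $\sigma^2\ell^{\mathsf T}\mathbf M^{-1}\ell$ is the usual Bayesian variance of the fitted difference. By Results 1 and 4, it may be computed to first order from the intercept and the columns of covariate $j$ alone. This is a pointwise, large sample counterpart of the degrees of freedom approximation of Aerts et al. (2002).

### 2.3. The risk of a centred component

It is customary to centre each component and to measure its error in mean square. Neither can be done in Result 4. Let $\mathcal D$ be the complete metric space of densities on $[0,1]^d$ with uniform marginals, under the $L^1$ distance. Let $\mathcal F$ be the class of $f$ whose components and their first $p+1$ derivatives are bounded by one.

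**Result 5.** *Let the errors be $N(0,\sigma^2)$ with $\sigma>0$, independent of $X$, and let $a_n>0$ tend to zero. There is a dense $G_\delta$ subset of $\mathcal D$ on which (S) and (N) hold and, for every $x\in(0,1]$,*

$$\limsup_{n\to\infty}\ a_n^{-1}\inf_{T_n}\sup_{f\in\mathcal F}E\Big\{T_n-f_1(x)+\int_0^1f_1\Big\}^2=\infty .$$

*The infimum is over all estimators, which may use $P$. The same holds for the integrated squared error of $f_1$, even after adjustment by the best constant.*

For a typical design in this sense, differences $f_1(x)-f_1(x')$ are estimated with oracle accuracy almost everywhere, while the centred curve cannot be estimated at the chosen rate. Centring carries the error made in small degenerate regions to every point.

## 3. Extensions

### 3.1. Semiparametric models

The component of interest may be smoother than the others. A semiparametric fit takes advantage of this.

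Let $D_h=[x-h,x+h]\cup[x'-h,x'+h]$. Multiply the intercept and the basis functions of covariate $j$ by $1\{x_j\notin D_h\}$. Then add an unpenalized polynomial of fixed degree $q$ in $x_j$ on each of the two intervals. Let $\hat\theta$ be the difference between the fitted polynomials at $x$ and $x'$. Its oracle version $\tilde\theta$ is the difference of two local polynomial estimates, with uniform kernel, based on $Y-\sum_{k\ne j}f_k(X_k)$.

**Result 6.** *Assume the conditions of Result 4, with distinct $x,x'\in\Omega_j$. Let $h\to0$ and $nh\to\infty$. Suppose that on each interval $f_j$ is uniformly within $O\{(nh)^{-1/2}\}$ of a polynomial of degree $q$. Then*

$$\hat\theta=\tilde\theta+o_p\{(nh)^{-1/2}\}.$$

If $f_j$ has $s$ bounded derivatives near the two points, then $q=s-1$ and $h=n^{-1/(2s+1)}$ give the rate $n^{-s/(2s+1)}$. Here $s$ may be arbitrarily large, while with $p=1$ the other components need only a Lipschitz first derivative.

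Limit distributions carry over too. With $q=1$, $h=n^{-1/5}$ and $f_j''$ continuous, the usual local linear calculation gives

$$(nh)^{1/2}\Big[\hat\theta-f_j(x)+f_j(x')-\frac{h^2}{6}\{f_j''(x)-f_j''(x')\}\Big]\to N\Big[0,\frac{\sigma^2}{2}\Big\{\frac1{\pi_j(x)}+\frac1{\pi_j(x')}\Big\}\Big].$$

### 3.2. Generalized additive models

Now let $E(Y\mid X)=b'\{f_\Sigma(X)\}$, where $b$ has three continuous derivatives and $b''>0$ on the real line. Logistic and Poisson regression are examples. Put $\varepsilon=Y-E(Y\mid X)$ and assume that $E(\varepsilon^4\mid X)$ is bounded. The variance need not be constant. The estimate $\hat\beta$ minimizes

$$\sum_{i=1}^n\big[b\{\eta_\beta(\mathbf x_i)\}-Y_i\eta_\beta(\mathbf x_i)\big]+\tfrac12\beta^{\mathsf T}\mathbf A\beta, \tag{3}$$

and the oracle uses the other components as an offset.

The weight $\omega=b''(f_\Sigma)$ is bounded away from zero and infinity. Put $\mathbf W=\operatorname{diag}\{\omega(\mathbf x_i)\}$ and $\mathbf M=\mathbf Z^{\mathsf T}\mathbf W\mathbf Z+\mathbf A$. In $L$, replace $\rho$ by $\omega\rho$. In $V$ and $V_0$, use the norm $\|\cdot\|_\omega$ of $L^2(\omega\,dP)$.

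**Result 7.** *With these changes, Results 1, 3, 4 and 6 hold for the generalized additive model, with the same conditions (S) and (N) and the same sets $\Omega_j$. If $\operatorname{var}(Y\mid X)=\phi\,\omega(X)$, Result 2 holds with $\phi$ in place of $\sigma^2$.*

## 4. Discussion

Mean square recovery of the components is much more than local estimation needs. Under (S), ill-posedness is confined to sets of small probability. Under (N), the remaining dependence has no first order effect on short intervals. Results 4 and 5 together are a reason to report differences of a fitted component, such as log odds ratios, when concurvity is a concern.

The theory has limits. The design and the number of covariates are fixed, the smoothing parameters are not chosen from the data, and no rate is given for the remainders. Necessity is proved for the local oracle property as defined in Section 2.1, which concerns all local contrasts. We do not claim that (S) and (N) are necessary for the conclusion of Result 4.

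## Appendix A.

We work with the weight $\omega$ throughout, so Result 7 is proved along with the others. For ordinary additive models take $b(t)=t^2/2$ and $\omega=1$. The letter $C$ denotes constants that do not depend on $n$.

### A.1. Derivation of Result 1

We also cover the basis of Section 3.1, assuming that $x$ and $x'$ are interior Lebesgue points of $\pi_j$ at which it is positive. Write

$$\eta_\beta(\mathbf x)=g_j(x_j)1\{x_j\notin D_h\}+w(x_j)+\sum_{k\ne j}g_k(x_k).$$

The $g_k$ are splines, $g_j$ includes the intercept, and $w$ is the piecewise polynomial on $D_h$. For the ordinary basis, $D_h$ is empty and $w=0$.

For the basis of Section 3.1, define $\beta^*$ by replacing $f_j^*$ on $D_h$ with the approximating polynomials. In both cases

$$\sup|\rho|\to0,\qquad n\|\rho\|^2=O(1),\qquad\beta^{*\mathsf T}\mathbf A\beta^*=O(1). \tag{4}$$

The argument applies unchanged to the oracle fits, where $g_k=0$ for $k\ne j$.

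Put $|\beta|_M^2=\beta^{\mathsf T}\mathbf M\beta$ and $\mathcal B=\{\beta:|\beta|_M\le1\}$. Conditioning on the covariates and using (4) with the Cauchy–Schwarz inequality gives

$$L(\beta)=O_p(|\beta|_M)\quad\text{if }\beta\text{ depends only on the covariates.} \tag{5}$$

*Step 1: functions in $\mathcal B$ are uniformly small.* The knot part of $g_k$, with coefficient vector $u$, vanishes at zero and has derivative bounded by $p(\sum u_l^2)^{1/2}$. It is therefore bounded and Lipschitz, uniformly on $\mathcal B$.

The normalized Gram matrix of the global polynomial terms, over observations with $x_{ji}\notin D_h$, converges in probability to a nonsingular matrix. So the polynomial coefficients are bounded on $\mathcal B$, and all $g_k$ are $C$-Lipschitz, with probability tending to one.

Cover the support of $P$ by finitely many balls of radius $\delta$ centred in it. Each contains of order $n$ observations with $x_{ji}\notin D_h$. At one of them $|g_\Sigma|=O_p(n^{-1/2})$, uniformly on $\mathcal B$. Hence $|g_\Sigma|\le C\delta+o_p(1)$ on the support, and $\delta$ is arbitrary.

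At points of the support with $|x_j-x|\le h$, it follows that $\eta_\beta=w-g_j(x)+o_p(1)$. The polynomial $w-g_j(x)$ thus has mean square $o_p(1)$ over the observations in this interval. Their normalized Gram matrix, in the variable $(x_j-x)/h$, has a nonsingular limit, so the polynomial is uniformly $o_p(1)$ there. The same holds at $x'$.

We conclude that $\mathbf M$ is invertible with probability tending to one, and that

$$\sup_{\beta\in\mathcal B}\ \sup_{\operatorname{supp}P}|\eta_\beta|=o_p(1). \tag{6}$$

*Step 2: the leverages are square summable.* Let $\mathbf H=\mathbf Z\mathbf M^{-1}\mathbf Z^{\mathsf T}$, so that $H_{ii}=\sup_{\mathcal B}\eta_\beta(\mathbf x_i)^2$.

Consider the subspace on which all unpenalized coefficients are zero and every $g_k$ vanishes at $1/J,2/J,\dots,1$. It has codimension at most $CJ$, and $|\eta_\beta|\le C/J$ on its intersection with $\mathcal B$. Each vector $\beta$ in an $\mathbf M$-orthonormal basis of its orthogonal complement has $\sum_i\eta_\beta(\mathbf x_i)^2\le C$.

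The sum of any $N$ of the $H_{ii}$ is therefore at most $C(N/J^2+J)$. Taking $J=\lceil N^{1/3}\rceil$ shows that the $N$th largest is at most $CN^{-2/3}$. These bounds are square summable, and $\max_iH_{ii}=o_p(1)$ by (6). Thus

$$\sum_iH_{ii}^2=o_p(1). \tag{7}$$

*Step 3: linearization.* Define $\check\beta$ by $(\check\beta-\beta^*)^{\mathsf T}\mathbf M\beta=L(\beta)$ for all $\beta$. Then

$$\Delta_i=\eta_{\check\beta}(\mathbf x_i)-f_\Sigma(\mathbf x_i)=\sum_lH_{il}\varepsilon_l+e_i .$$

Here $e_i=\eta_{\beta'}(\mathbf x_i)-\rho(\mathbf x_i)$, where $\beta'=\mathbf M^{-1}(\mathbf Z^{\mathsf T}\mathbf W\boldsymbol\rho-\mathbf A\beta^*)$ and $\boldsymbol\rho$ has entries $\rho(\mathbf x_i)$. By (4), $|\beta'|_M=O_p(1)$. Together with (6), this gives $\sum e_i^2=O_p(1)$ and $\max|e_i|=o_p(1)$.

Also $\sum_lH_{il}^2\le CH_{ii}$, so the noise term in $\Delta_i$ has conditional fourth moment at most $CH_{ii}^2$. By (7), $\sum\Delta_i^4=o_p(1)$.

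The derivative of (3) at $\check\beta$ in direction $\beta$ is

$$\sum_i\big[b'\{f_\Sigma(\mathbf x_i)+\Delta_i\}-b'\{f_\Sigma(\mathbf x_i)\}-\omega(\mathbf x_i)\Delta_i\big]\eta_\beta(\mathbf x_i).$$

With probability tending to one, its modulus is at most $C(\sum\Delta_i^4)^{1/2}|\beta|_M$, and by (6) the Hessian of (3) is at least $\mathbf M/2$ throughout $\check\beta+\mathcal B$. By convexity, the minimizer then exists, is unique, and satisfies

$$|\hat\beta-\check\beta|_M=o_p(1). \tag{8}$$

*Step 4: an empirical process bound.* Let $r=r_n$ be nonrandom with $\|r\|=1$. Put $\xi(u)=n^{1/2}(P_n-P)(ru)$, where $P_n$ is the empirical distribution of the covariates. We claim that

$$\sup_{\beta\in\mathcal B}|\xi(\eta_\beta)|=o_p(1). \tag{9}$$

We have $E\xi(u)^2\le\int u^2d\mu$ for the probability measure $d\mu=r^2dP$. Divide $[0,1]$ into $J$ equal cells $I$. Let $\bar g_k$ equal, on each cell, the value of $g_k$ at its left endpoint. Let $I_s$ be the part of the cell containing $s$ that lies to the right of $s$. On the event that $|g_k'|\le C$ throughout $\mathcal B$,

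$$|\xi(g_k-\bar g_k)|\le C\int_0^1|\xi(1\{x_k\in I_s\})|\,ds .$$

The right side does not involve $\beta$. Its expectation is at most $CJ^{-1}\sum_I\mu(x_k\in I)^{1/2}\le CJ^{-1/2}$. The same bound holds with the factor $1\{x_j\notin D_h\}$.

Replacing each $g_k$ by $\bar g_k$ turns $\eta_\beta$ into a function $\bar\eta$ in a nonrandom space of dimension at most $CJ$. By (6), its $L^2(\mu)$ norm is at most $C/J+o_p(1)$. Expanding in an $L^2(\mu)$-orthonormal basis gives $|\xi(\bar\eta)|\le\{C/J+o_p(1)\}\Xi$, where $\Xi$ does not involve $\beta$ and $E\Xi^2\le CJ$. Letting $n\to\infty$ and then $J\to\infty$ proves (9).

*Step 5: conclusion.* Put $\tau=\bar{\mathbf M}^{-1}\ell$ and $\hat\tau=\mathbf M^{-1}\ell$. Applying (9) with $r$ proportional to $\omega\eta_\tau$ gives

$$|\hat\tau-\tau|_M=\sup_{\beta\in\mathcal B}|\beta^{\mathsf T}(\bar{\mathbf M}-\mathbf M)\tau|=o_p(n^{1/2}\|\eta_\tau\|)=o_p(v^{1/2}).$$

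For $\hat v=\ell^{\mathsf T}\hat\tau$ we have $|\hat v-v|\le\hat v^{1/2}|\hat\tau-\tau|_M$, so $\hat v/v\to1$ in probability. By (8) and then (5),

$$\ell^{\mathsf T}(\hat\beta-\beta^*)=L(\hat\tau)+o_p(v^{1/2})=L(\tau)+o_p(v^{1/2}).$$

### A.2. Derivation of Result 2

Choose $\ell$ so that $\ell^{\mathsf T}\beta=\int g_j\psi\,dP_j$. Since $V(\psi)<\infty$, the Riesz theorem gives an $r$ in the closure of the additive functions with

$$\ell^{\mathsf T}\beta=\int\omega r\eta_\beta\,dP,\qquad\|r\|_\omega^2=V(\psi).$$

In particular $v\le V(\psi)/n$.

The vector $n\tau$ minimizes $\|r-\eta_\beta\|_\omega^2+\beta^{\mathsf T}\mathbf A\beta/n$. The minimum tends to zero: approximate $r$ by a fixed sum of polynomials, and approximate that sum as in (2). Hence $\|r-n\eta_\tau\|\to0$ and $\tau^{\mathsf T}\mathbf A\tau=o(1/n)$. Result 1 and (2) now give

$$\int(\hat f_j-f_j)\psi\,dP_j=\frac1n\sum_ir(\mathbf x_i)\varepsilon_i+o_p(n^{-1/2}),$$

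and the central limit theorem applies.

### A.3. Derivation of Result 3

Replacing $P$ by the probability measure proportional to $\omega\,dP$ preserves (S) and (N). It also preserves the class of signed measures $\psi\,dP_j$, and changes probabilities by bounded factors. We may therefore take $\omega=1$.

By Hilbert space duality, $V(\psi)\le CV_0(\psi)$ for all contrasts vanishing outside a set $\Lambda$ if and only if

$$\inf_c\int_\Lambda(g_j-c)^2dP_j\le C\|g_\Sigma\|^2\quad\text{for all }g. \tag{10}$$

*Step 1: (S) implies (10) on large sets.* Write $\partial g(s,t)=g_j(s)-g_j(t)$ and $Q=P_j\otimes P_j$. Fix a small $\kappa>0$. There is an $R$ such that $Q(|\partial g|>R)\le\kappa$ whenever $\|g_\Sigma\|\le1$. Otherwise, dividing a counterexample for $R=m$ by $m$ would contradict (S).

Let $\mathcal C$ be the convex set of finite sums $F=\sum_m(\partial g^{(m)})^2$ with $\sum_m\|g_\Sigma^{(m)}\|^2\le1$. Given such an $F$, put $G=\sum_mN_mg^{(m)}$ with independent standard normal $N_m$. Then $\|G_\Sigma\|>\kappa^{-1/2}$ has probability at most $\kappa$. So $|\partial G|>R\kappa^{-1/2}$ has probability at most $2\kappa$, jointly over the $N_m$ and $(s,t)\sim Q$.

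Given $(s,t)$, the variable $\partial G$ is $N(0,F)$, and $|\partial G|\ge F^{1/2}$ with probability at least $1/4$. Hence

$$Q(F>R^2/\kappa)\le8\kappa\quad\text{for all }F\in\mathcal C .$$

The set $\mathcal K$ of functions $0\le\chi\le1$ with $\int\chi\,dQ\ge1-8\kappa$ is convex and weakly compact in $L^2(Q)$. For each $F$, its member $\chi=1\{F\le R^2/\kappa\}$ has $\int\chi F\,dQ\le R^2/\kappa$. The minimax theorem (Sion, 1958) allows $\min_{\mathcal K}$ and $\sup_{\mathcal C}$ to be interchanged in this bilinear form. So a single $\chi\in\mathcal K$ satisfies

$$\int\chi\,(\partial g)^2dQ\le(R^2/\kappa)\|g_\Sigma\|^2\quad\text{for all }g .$$

Let $\Lambda=\{s:\int\chi(s,t)\,dP_j(t)\ge3/4\}$, so that $P_j(\Lambda)\ge1-32\kappa$. For $s,s'\in\Lambda$, the function $\min\{\chi(s,\cdot),\chi(s',\cdot)\}$ has integral at least $1/2$. Therefore

$$\partial g(s,s')^2\le4\int\big\{\chi(s,t)\,\partial g(s,t)^2+\chi(s',t)\,\partial g(s',t)^2\big\}\,dP_j(t).$$

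Integration over $\Lambda\times\Lambda$ gives (10), and so the forward implication in (a).

Conversely, suppose $V$ is finite for all contrasts vanishing outside $\Lambda$. The uniform boundedness principle gives (10). Having (10) on sets of probability arbitrarily near one implies (S). This proves (a).

*Step 2: localization.* Assume (S) and (N). Fix $j$ and $\kappa>0$. We show that there are a set $B$ with $P(B)\ge1-\kappa$ and a function $\zeta(\delta)$, tending to zero as $\delta\to0$, with the following property. Every $g$ has a constant $c$ such that

$$\|(g_\Sigma-g_j+c)\,1_B\,1\{X_j\in D\}\|\le\zeta(\delta)\|g_\Sigma\| \tag{11}$$

for every union $D$ of two intervals of length at most $\delta$.

For each $k\ne j$, take a set $\Lambda_k$ of probability near one on which (10) holds for component $k$. By (N),

$$\lambda_k(\delta,t)=\sup_{|I|\le\delta}P(X_j\in I\mid X_k=t)\to0\quad\text{as }\delta\to0$$

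for almost every $t$, the supremum being over intervals. By Egorov's theorem, we may shrink $\Lambda_k$ slightly so that the convergence is uniform on it. With $c_k$ the best constant in (10),

$$\|(g_k-c_k)1\{X_k\in\Lambda_k,\ X_j\in D\}\|^2\le2C\sup_{t\in\Lambda_k}\lambda_k(\delta,t)\,\|g_\Sigma\|^2 .$$

Now take $B=\{\mathbf x:x_k\in\Lambda_k\text{ for all }k\ne j\}$ and $c=-\sum_{k\ne j}c_k$. The triangle inequality gives (11).

*Step 3: sufficiency in (b).* Use (11) with $P(B)\ge1-\kappa^2$. The set $\Lambda=\{s:P(B\mid X_j=s)\ge1-\kappa\}$ has probability at least $1-\kappa$, and

$$(1-\kappa)\int_{\Lambda\cap D}(g_j-c)^2dP_j\le\|(g_j-c)1_B1\{X_j\in D\}\|^2\le\{1+\zeta(\delta)\}^2\|g_\Sigma\|^2 .$$

Taking $\kappa$ and then $\delta$ small gives the local oracle property.

*Step 4: necessity in (b).* Assume the local oracle property. Then (10) holds on each $\Lambda\cap D$ with $C=1+\kappa$. Partition $[0,1]$ into finitely many intervals of length at most $\delta$. Applying (10) to each pair of them shows that $\|g^{(m)}_\Sigma\|\to0$ forces $\partial g^{(m)}\to0$ in measure on $\Lambda\times\Lambda$. Since $\kappa$ is arbitrary, (S) follows.

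For (N), let $X_j^*$ be a conditionally independent copy of $X_j$ given $X_k$. Take an interval $I$ of the partition with $P_j(\Lambda\cap I)>0$, and divide it into cells of probability at most $\kappa'$. Let $g_j$ equal an independent random sign on the part of each cell in $\Lambda$, and zero elsewhere. Put $g_k=-E\{g_j(X_j)\mid X_k\}$, and let the other components be zero. Then

$$\|g_\Sigma\|^2=P_j(\Lambda\cap I)-E\{g_j(X_j)g_j(X_j^*)\}.$$

Averaging (10) over the signs gives

$$P_j(\Lambda\cap I)-\kappa'\le(1+\kappa)\{P_j(\Lambda\cap I)-\Pr(X_j=X_j^*\in\Lambda\cap I)\}.$$

Let $\kappa'\to0$ and sum over $I$. We obtain $\Pr(X_j=X_j^*\in\Lambda)\le\kappa$, and so $\Pr(X_j=X_j^*)\le2\kappa$. This probability is therefore zero. It equals the expected sum of the squared conditional atoms, so (N) holds.

### A.4. Derivation of Results 4 and 6

*The set $\Omega_j$.* Let $B_m$ be a set as in (11) with $P(B_m)\ge1-2^{-m}$. Let $\pi^{(m)}$ be the density of the measure $P(X_j\in\cdot\,,X\notin B_m)$. Since $\sum_m\pi^{(m)}$ is integrable, $\pi^{(m)}\to0$ almost everywhere.

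Let $\Omega_j$ consist of those $x\in(0,1)$ with $\pi_j(x)>0$ and $\pi^{(m)}(x)\to0$ that are Lebesgue points of $\pi_j$ and of every $\pi^{(m)}$. This set has probability one and depends only on $P$.

Fix distinct $x,x'\in\Omega_j$. For either basis, let $\ell$ give the fitted difference. We first prove that $v/v_0\to1$. Since

$$v=\sup\{(\ell^{\mathsf T}\beta)^2:\beta^{\mathsf T}\bar{\mathbf M}\beta\le1\},$$

and $v_0$ is the same supremum over the oracle coordinates, $v\ge v_0$.

*Reduction to one covariate.* Fix $\kappa\in(0,1/2)$. In what follows $C$ does not depend on $\kappa$. Choose $B=B_m$ with $\pi^{(m)}\le\kappa\pi_j$ at both points. Let $D$ consist of two sufficiently short fixed intervals centred at them.

Take $\beta$ with $\beta^{\mathsf T}\bar{\mathbf M}\beta\le1$. Let $\gamma$ be the $j$th component of $\eta_\beta$ minus the constant $c$ in (11), and let $u_l$ be the knot coefficients of covariate $j$. By (11) and the bounds on $\omega$,

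$$n\|\gamma\,1_B1\{X_j\in D\}\|_\omega^2+\alpha_j\sum_lu_l^2\le1+\kappa . \tag{12}$$

It suffices to find, for all $n$ beyond a threshold not depending on $\beta$, an oracle vector $\beta^\circ$ with

$$\ell^{\mathsf T}\beta^\circ=\ell^{\mathsf T}\beta,\qquad\beta^{\circ\mathsf T}\bar{\mathbf M}\beta^\circ\le1+C\kappa . \tag{13}$$

Indeed, (13) gives $v\le(1+C\kappa)v_0$.

We describe the construction near $x$; it is the same near $x'$. Let $\nu$ and $\nu_B$ be the densities of the $j$th marginals of $\omega\,dP$ and $\omega1_B\,dP$. Put $G(t)=(nh)^{1/2}\gamma(x+ht)$, so that $n\int\gamma^2\nu=\int G(t)^2\nu(x+ht)\,dt$.

Let $I$ be a fixed interval of length one or two. By the Lebesgue point property, for large $n$ and all polynomials $\Pi$ of a given bounded degree,

$$\sup_I\Pi^2\le C\int_I\Pi^2\nu_B(x+ht)\,dt,\qquad\int_I\nu(x+ht)\,dt\le C,\qquad\int_I(\nu-\nu_B)(x+ht)\,dt\le C\kappa . \tag{14}$$

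*The basis of Section 3.1.* Here $G$ is a polynomial on $[-1,1]$. Let $\beta^\circ$ represent $\gamma1_{D_h}$. Then (12) and (14) give (13).

*The ordinary basis.* Here $nh^{2p+2}=1$. So $G$ is a polynomial plus $(Kh)^{-1/2}\sum_lu_l(t-t_l)_+^p$, where the rescaled knots $t_l$ have spacing $(Kh)^{-1}\to0$. For $I_a=(a,a+1]$, with integers $0\le a\le\lceil1/\kappa\rceil$, put

$$\mathcal E_a=\int_{I_a}G^2\nu_B(x+ht)\,dt+\alpha_j\sum_{t_l\in I_a}u_l^2 .$$

Let $\Pi_a$ be the polynomial piece of $G$ immediately to the right of $a$. By the Cauchy–Schwarz inequality, $(G-\Pi_a)^2\le C\mathcal E_a$ on $I_a$. With (14) this gives

$$\sup_{I_a}\Pi_a^2+\sup_{I_a}G^2\le C\mathcal E_a . \tag{15}$$

Replacing $\nu_B$ by $\nu$ therefore increases $\mathcal E_a$ by a factor of at most $1+C\kappa$.

By (12), some $a\ge1$ has $\mathcal E_a\le2\kappa$. We cut $G$ off on that interval. Choose new coefficients $u_l'$ for the knots in $I_a$ such that

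$$\Pi_a(t)+(Kh)^{-1/2}\sum_{t_l\in I_a}u_l'(t-t_l)^p\equiv0,\qquad\sum_l u_l'^2\le C\sup_{I_a}\Pi_a^2 .$$

This is possible because the polynomials $(t-s)^p$, $s\in I_a$, span all polynomials of degree at most $p$. The Gram matrix of this linear system is thus a Riemann sum for a fixed positive definite matrix, once $a$ is taken as origin.

Use these coefficients on $I_a$ and zero coefficients beyond it. The new spline agrees with $G$ up to $a$ and vanishes beyond $a+1$. By (14) and (15), its weighted integral and its penalty on $I_a$ total at most $C\kappa$.

The penalty is a sum of squared jumps of the $p$th derivative, so the mirror image of this operation can be made to the left of $x$. Do the same at $x'$ and add the two splines, whose supports are disjoint. The result agrees with $\gamma$ at $x$ and $x'$, and its coefficient vector satisfies (13).

Thus $v/v_0\to1$ for both bases. The supremum bounds in (14) and (15), applied directly to an oracle function, also give $v_0\le C/(nh)$.

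*Comparison of the fits.* Let $\tau=\bar{\mathbf M}^{-1}\ell$, and let $\tau_0$ be its oracle counterpart, padded with zeros. Then

$$(\tau-\tau_0)^{\mathsf T}\bar{\mathbf M}(\tau-\tau_0)=v-v_0=o(v_0).$$

By (5), $L(\tau-\tau_0)=o_p(v_0^{1/2})$. The oracle's linear form $L_0$ omits the approximation errors of the other components, so

$$L(\tau_0)-L_0(\tau_0)=\sum_i\omega(\mathbf x_i)\eta_{\tau_0}(\mathbf x_i)\sum_{k\ne j}(f_k-f_k^*)(x_{ki})=o_p(v_0^{1/2}).$$

The last step uses the Cauchy–Schwarz inequality and $\sup|f_k-f_k^*|=o(n^{-1/2})$.

The value of $\ell^{\mathsf T}\beta^*$ is the same in the two models. Subtracting the two expansions from A.1 shows that the fitted differences agree up to $o_p(v_0^{1/2})$. This proves Results 4 and 6.

### A.5. Derivation of Result 5

For $N\ge2$, let $\mathcal U_N$ consist of the designs in $\mathcal D$ for which there are $n\ge N$ and a function $\varphi$ supported in $[0,1/N]$ such that $(\varphi,-\varphi,0,\dots,0)\in\mathcal F$ and

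$$n\,E\{\varphi(X_1)-\varphi(X_2)\}^2<\sigma^2,\qquad\Big(\int\varphi\Big)^2>Na_n . \tag{16}$$

This set is open. To see that it is dense, take any member of $\mathcal D$ and $0<t<1/N$. Shrink the density affinely onto $[t,1]^d$ and give it mass $1-t$. Spread the remaining mass uniformly over $R$ cubes of side $t/R$ along the diagonal of $[0,t]^d$. The marginals stay uniform, and the new density tends to the old one as $t\to0$, uniformly in $R$.

Choose a small smooth bump $\varphi\ge0$, not identically zero, supported in $(0,t)$. Choose $n\ge N$ to satisfy the second inequality in (16). The expectation in the first is at most $R^{-2}$, so a large $R$ satisfies that too.

The densities whose zero set has measure below $1/N$ also form an open dense set. By Baire's theorem, the intersection of all these sets and all the $\mathcal U_N$ is a dense $G_\delta$. Its members are positive almost everywhere, so they satisfy (S) and (N).

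Fix such a design and $x>0$, and use (16) with $N>1/x$. The sample distributions under $f=0$ and $f=(\varphi,-\varphi,0,\dots,0)$ have Kullback–Leibler divergence below $1/2$. By Pinsker's inequality, their total variation distance is below $1/2$. The two values of $f_1(x)-\int f_1$ differ by $|\int\varphi|$.

Le Cam's two point bound (Tsybakov, 2009, Chapter 2) says that the minimax squared error is then at least one sixteenth of the squared separation. It therefore exceeds $Na_n/16$, and $N$ is arbitrary.

For integrated squared error modulo constants, the squared separation is

$$\int\varphi^2-\Big(\int\varphi\Big)^2\ge(N-1)\Big(\int\varphi\Big)^2,$$

and the same bound applies.

## References

Aerts, M., Claeskens, G., Wand, M.P., 2002. Some theory for penalized spline generalized additive models. J. Statist. Plann. Inference 103, 455–470.

Boutonnet, R., Ioana, A., Salehi Golsefidy, A., 2017. Local spectral gap in simple Lie groups and applications. Invent. Math. 208, 715–802.

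Buja, A., Hastie, T., Tibshirani, R., 1989. Linear smoothers and additive models (with discussion). Ann. Statist. 17, 453–555.

de Boor, C., 2001. A Practical Guide to Splines, Revised Edition. Springer, New York.

Ferrere, B., Gamboa, F., Loubes, J.-M., 2026. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Hastie, T.J., Tibshirani, R.J., 1990. Generalized Additive Models. Chapman & Hall, London.

Hirshberg, D.A., Wager, S., 2021. Augmented minimax linear estimation. Ann. Statist. 49, 3206–3227.

Horowitz, J., Klemelä, J., Mammen, E., 2006. Optimal estimation in additive regression models. Bernoulli 12, 271–298.

Horowitz, J.L., Mammen, E., 2004. Nonparametric estimation of an additive model with a link function. Ann. Statist. 32, 2412–2443.

Jirak, M., Meister, A., Rohde, A., 2026. Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

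Mammen, E., Linton, O., Nielsen, J., 1999. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Ann. Statist. 27, 1443–1490.

Marrakchi, A., 2018. Strongly ergodic actions have local spectral gap. Proc. Amer. Math. Soc. 146, 3887–3893.

Marx, B.D., Eilers, P.H.C., 1998. Direct generalized additive modeling with penalized likelihood. Comput. Statist. Data Anal. 28, 193–209.

Máté, A., Nevai, P., Totik, V., 1991. Szegő's extremum problem on the unit circle. Ann. of Math. 134, 433–453.

Maurey, B., 1974. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque 11.

Nikishin, E.M., 1970. Resonance theorems and superlinear operators. Russian Math. Surveys 25 (6), 125–187.

Silverman, B.W., 1984. Spline smoothing: the equivalent variable kernel method. Ann. Statist. 12, 898–916.

Sion, M., 1958. On general minimax theorems. Pacific J. Math. 8, 171–176.

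Stone, C.J., 1985. Additive regression and other nonparametric models. Ann. Statist. 13, 689–705.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

Wahl, M., 2014. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Yoshida, T., Naito, K., 2014. Asymptotics for penalised splines in generalised additive models. J. Nonparametr. Stat. 26, 269–289.

Yu, K., Park, B.U., Mammen, E., 2008. Smooth backfitting in generalized additive models. Ann. Statist. 36, 228–260.
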